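\documentclass[aps,pra,onecolumn,nofootinbib,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cnet}{C_{\mathrm{net}}}
\newcommand{\Lab}{\mathcal{S}}

\begin{document}

\title{Bell Tests Inside Classical Channels:\\
Net common entanglement is uncomputable and not always achievable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wyner's common information gives the memory needed to simulate a classical channel through a classical intermediate variable. It is a computable single-letter formula, and random coding achieves it. The reverse Holevo problem asks for its counterpart when the intermediate variable is quantum. Wyner's functional then extends to the \emph{net common entanglement}: the least entanglement that local measurements use up, on average, in generating the channel's input and output. This is a symmetric and additive lower bound on the quantum simulation rate. We prove that no algorithm approximates it within a fixed additive error for all finite channels with rational probabilities. We also prove that, for some channels, the simulation rate is strictly larger. Finally, we construct a stationary finite-state process whose sequential generation takes strictly more quantum memory than simulating its past-to-future channel, even when many copies run in parallel. All three results rest on one rigidity lemma: certain erasure-like channels can be generated cheaply only by running a Bell experiment. Whether the simulation rate itself is computable remains open.
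\end{abstract}

\maketitle

\section{Introduction}

A quantum device can often reproduce a classical stochastic process with less memory than its best classical predictor \cite{Gu12,Mah16}. The simplest setting in which to study this saving has a single time step. An input is stored in a quantum memory, and a later measurement must produce the output of a prescribed classical channel. Loomis, Mahoney, Aghamohammadi, and Crutchfield named the search for the smallest such memory the \emph{reverse Holevo problem} \cite{Loo17}. An equivalent question, posed in terms of shared entanglement, was considered by Winter \cite{Win05}.

For classical memories the problem was solved by Wyner \cite{Wyn75}. The optimal rate is
\begin{align*}
C(X:Y)=\min_{X-W-Y} I(XY:W) ~.
\end{align*}
His solution has three parts. A chain rule makes $C$ a lower bound, a cardinality bound on $W$ makes it computable, and random coding achieves it.

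Reference \cite{Loo17} carried the first part over to quantum models, obtaining an asymmetric lower bound $C_{q,l}$. Its authors suggested that a symmetric formulation, \emph{common entanglement}, should lead further. They also identified three difficulties. No bound was known on the dimension needed in the optimization. Coherence appeared to obstruct random coding. And they expected channel rates to underestimate the memory needed to generate a process one symbol at a time.

The optimal quantum rate is a regularized entanglement of purification \cite{Hor00,Ter02,Hay06}, which is difficult to evaluate. The one-copy problem is solved for $2\times2$ distributions \cite{Neg26}, and the rate is known for the binary symmetric channel with uniform input \cite{Pol26}. For general quantum states the regularization is necessary \cite{Kro26,Bag26}. These results do not decide whether a formula like Wyner's exists for classical channels, since Wyner's formula also improves on the one-copy cost.

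We study the symmetric extension of Wyner's functional to quantum models, which we call the net common entanglement $\Cnet$. It is additive and lies between $C_{q,l}$ and the optimal rate. Section \ref{sec:def} defines it and shows that, for rational channels, $C_{q,l}$ is only the mutual information. Section \ref{sec:main} proves that all three difficulties are real:
\begin{enumerate}
\item $\Cnet$ is uncomputable. Over all finite rational distributions, it cannot be approximated within any fixed additive error, and its optimization has no computable dimension bound (Theorem \ref{thm:unc}).
\item There are channels whose optimal quantum rate strictly exceeds $\Cnet$ (Theorem \ref{thm:gap}).
\item There is a stationary finite-state process whose sequential quantum memory rate strictly exceeds the rate of its past-to-future channel (Theorem \ref{thm:proc}).
\end{enumerate}
By comparison, Wyner's quantity is computable, although NP-hard \cite{Bru26}. Uncomputability has recently been found for capacities of quantum channels \cite{Bha26,Cap26}. Here the instance is a table of classical probabilities.

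The common mechanism is a Bell test without a referee. Tests without inputs are known in networks with independent sources \cite{Fri12}. With two parties and one source, however, every distribution has a classical model, because the source can supply the questions along with the answers. We show that a tight entanglement budget rules this out (Theorem \ref{thm:bell}). The main work is to prove this uniformly in the dimension and in the Schmidt spectrum of the model.

\section{Notation and definitions}
\label{sec:def}

Alphabets and Hilbert spaces are finite. We fix an input distribution and identify a channel with the joint distribution $\PP(x,y)$. Logarithms are natural, and logarithms of operators are taken on their supports. The Hilbert--Schmidt norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A \emph{contraction} has operator norm at most one. We write $S(\rho)$ and $S(\rho\|\sigma)$ for entropy and relative entropy, $h$ for binary entropy, and $\eta(P)=-\Tr P\log P$ for $P\geq0$.

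We use four standard facts.
\begin{enumerate}
\item[(F1)] For states, $\|\sqrt\rho-\sqrt\sigma\|^2\leq S(\rho\|\sigma)$. For all positive operators, $\|\sqrt\rho-\sqrt\sigma\|^2\leq\|\rho-\sigma\|_1$ \cite{Pow70}.
\item[(F2)] A positive operator with $q\times q$ blocks is at most $q$ times its block-diagonal part.
\item[(F3)] $(M+N)^\dagger(M+N)\leq(1+\lambda)M^\dagger M+(1+\lambda^{-1})N^\dagger N$ for $\lambda>0$.
\item[(F4)] If $P,Q\geq0$ and $\Sigma\geq P+Q$, then $\eta(P+Q)-\eta(P)\geq-\Tr Q\log\Sigma-\Tr Q$.
\end{enumerate}
The last follows from concavity of $\eta$ and operator monotonicity of the logarithm.

\subsection{Quantum models and their rate}

A \emph{quantum model} consists of states $\rho_x$ and a POVM $\{M_y\}$ with $\Tr\rho_xM_y=\PP(y|x)$. Its average state is $\rho$. We work in the equivalent picture of common entanglement \cite{Loo17}, written in matrix form.

A \emph{representation} of $\PP$ is a block matrix $\Psi=(\Psi_{xy})$ with $\|\Psi_{xy}\|^2=\PP(x,y)$. It is the amplitude matrix of a pure state. Alice holds the row space $A$, Bob holds the column space $B$, and each measures a block index. The entanglement of a nonzero matrix is
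\begin{align*}
E(M)=S\bigl(M^\dagger M/\|M\|^2\bigr) ~.
\end{align*}
This does not depend on scale, so we may rescale $\Psi$ as a whole. A model gives the representation $\Psi_{xy}=\sqrt{\PP(x)}\,\rho_x^{1/2}M_y^{1/2}$, with $E(\Psi)=S(\rho)$. Conversely, the block rows $\Psi_x$ of a representation give a model with $\rho_x=\Psi_x^\dagger\Psi_x/\PP(x)$.

The \emph{rate} $R(\PP)$ is the least asymptotic value of $\frac1n\log(\text{dimension})$ over models whose joint distributions approach $\PP^{\otimes n}$ in $\ell^1$. No shared randomness is supplied. Reference \cite{Loo17} also requires a uniform average state. We drop that requirement, which only strengthens our lower bounds. It is known that \cite{Hor00,Ter02,Hay06}
\begin{align}
R(\PP)=\lim_{n\to\infty}\frac1n\inf\bigl\{E(\Psi):\Psi\text{ represents }\PP^{\otimes n}\bigr\} ~.
\label{eq:rate}
\end{align}
One direction is Schumacher compression. For the other, rescale the blocks of an approximate representation to make it exact, filling vanishing blocks with rank-one matrices where needed. This moves the state by $o(1)$ and multiplies its rank by at most $e^{O(n)}$. By Fannes' inequality, its entanglement changes by $o(n)$.

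\subsection{Net common entanglement}

The measurements need not use up all the entanglement. Define
\begin{align*}
\Delta(\Psi)=E(\Psi)-\sum_{x,y}\PP(x,y)E(\Psi_{xy}) ~,\qquad
\Cnet(\PP)=\inf_{\Psi}\Delta(\Psi) ~,
\end{align*}
where the infimum runs over representations of $\PP$ of all dimensions. Thus $\Delta$ is a two-party version of Groenewold's entropy reduction \cite{Gro71}. It is the net cost of the samples if the remaining pure-state entanglement is concentrated and returned after they have been announced \cite{Ben96}.

For a Markov chain $X-W-Y$, take $\Psi_{xy}$ diagonal with entries $\sqrt{\PP(w,x,y)}$. Then $\Delta(\Psi)=H(W)-H(W|XY)=I(XY:W)$. So $\Delta$ restricts to Wyner's functional on classical models.

The bound $C_{q,l}$ of Ref.~\cite{Loo17} is the infimum over models of $S(\rho)-\sum_{x,y}\PP(x,y)S(\rho_{xy})$. There $\rho_{xy}$ is the diagonal part of $\sqrt{\rho_x}M_y\sqrt{\rho_x}/\PP(y|x)$ in an eigenbasis of $\rho_x$. Keeping the off-diagonal entries gives exactly $\Delta$.

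\begin{Prop}
\label{prop:basic}
$\Cnet$ is symmetric in $X$ and $Y$, is additive on product distributions, and satisfies
\begin{align*}
I(X:Y)\leq C_{q,l}\leq\Cnet\leq R\leq C(X:Y) ~.
\end{align*}
If the probabilities $\PP(y|x)$ are rational, then $C_{q,l}=I(X:Y)$.
\end{Prop}

\begin{proof}
Transposing $\Psi$ gives symmetry. If $\Psi$ represents $\PP_1\otimes\PP_2$, measure the first pair and then the second. Each state left by the first measurement represents $\PP_2$, and the two average drops in entanglement add up to $\Delta(\Psi)$. We call this the \emph{chain rule}. It gives superadditivity, and tensor products give subadditivity. Since $\Delta\leq E$, Eq.~\eqref{eq:rate} yields $\Cnet\leq R$. Dephasing raises entropy, so $C_{q,l}\leq\Cnet$. The functional defining $C_{q,l}$ equals $I(X:B)+I(Y:i|X)$, where $i$ labels the eigenvectors of $\rho_x$ \cite{Loo17}. The two outer inequalities therefore follow from the theorems of Holevo and Wyner.

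For the last claim we borrow the harmonic weights of embezzling states \cite{Dam03}. Write $\PP(y|x)=q_{xy}/q$ with integers $q_{xy}$ and $q$, and let $H_J=\sum_{g\leq J}1/g$. Use a basis $|y,j\rangle$ with $1\leq j\leq qJ$, and measure $y$. Let $\Pi_{x,g}$ project onto the $q$ basis vectors with $(g-1)q_{xy}<j\leq gq_{xy}$. Set
\begin{align*}
\rho_x=\sum_{g=1}^J\frac{\Pi_{x,g}}{qgH_J} ~,\qquad
\sigma=\sum_{y,j}\frac{\PP(y)}{jH_{qJ}}|y,j\rangle\langle y,j| ~.
\end{align*}
Choose the Fourier basis in the range of each $\Pi_{x,g}$. Every such eigenvector yields $y$ with probability $\PP(y|x)$, so $I(Y:i|X)=0$. An arbitrarily small splitting of the eigenvalues makes this choice of eigenbasis unique on the support. Finally, $j\leq gq_{xy}$ gives
\begin{align*}
I(X:B)\leq\sum_x\PP(x)S(\rho_x\|\sigma)\leq I(X:Y)+\log(H_{qJ}/H_J) ~.
\end{align*}
Now let $J\to\infty$.
\end{proof}

The dephasing thus reduces the bound to Holevo's. The questions of Ref.~\cite{Loo17} are best asked of $\Cnet$.

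\subsection{Example: Spot-check channels}

Fix $K\geq2$, a set $\Lab$ of $m$ \emph{labels}, a matrix $T\in[0,1]^{\Lab\times\Lab}$, and $0<\kappa\leq1/(Km)$. Both alphabets are the disjoint union of $\Lab$ and the set $\mathbb Z_K$ of \emph{keys}. For keys $k,l$ and labels $s,t$, define the weights
\begin{align*}
w(k,l)=\delta_{kl} ~,\qquad w(s,l)=w(k,t)=\kappa ~,\qquad w(s,t)=\kappa^2K^2T(s,t) ~.
\end{align*}
Let $\Lambda$ be their sum and $\PP_{T,\kappa}=w/\Lambda$. Usually the parties output the same key. Occasionally one of them outputs a label, and $T$ matters only when both do. The pattern resembles spot-checking in device-independent protocols \cite{Mil16}. Here, however, nothing requires the labels to be chosen locally.

We scale a representation so that $\|\Psi_{xy}\|^2=w(x,y)$ and list keys first:
\begin{align}
\Psi=\begin{pmatrix}D&G\\F&N\end{pmatrix} ~,\qquad D=\bigoplus_kD_k ~.
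\label{eq:blocks}
\end{align}
Then $\|D_k\|^2=1$, $\|F_{sk}\|^2=\|G_{kt}\|^2=\kappa$, and $\|N_{st}\|^2=\kappa^2K^2T(s,t)$.

Now consider a Bell experiment with questions in $\Lab$ and answers in $\mathbb Z_K$, using local POVMs on a finite-dimensional state. Its \emph{agreement matrix} has entries $\Pr(a=b|s,t)$. Let $d(T)$ be the distance from $T$ to the set of agreement matrices, in the entrywise maximum norm. An agreement matrix is \emph{tracial} if it has the form
\begin{align*}
T'(s,t)=\frac1\ell\sum_a\Tr(P_s^aP_t^a)
\end{align*}
for projective measurements $\{P_s^a\}_a$ on some $\mathbb C^\ell$. Such matrices come from maximally entangled states.

From here on,
\begin{align*}
L=\log(1/\kappa) ~.
\end{align*}
Implied constants depend only on $K$, $m$, and the constants in the hypotheses. They never depend on $T$, on $\kappa$, or on a dimension.

\section{Limits of quantum common information}
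\label{sec:main}

\subsection{Single-shot: Cheap models are Bell experiments}

The key alone costs about $\log K$. A representation that costs little more has no room for additional singular values. Its corner $N$ must then be close to the value ``$FD^{-1}G$'' dictated by the other blocks. The following lemma makes this precise without inverting $D$.

\begin{Lem}[Rigidity]
\label{lem:rigid}
Let $\Psi$ represent $\PP_{T,\kappa}$ as in Eq.~\eqref{eq:blocks}.
\begin{enumerate}
\item[(a)] $\Delta(\Psi)\geq\log K-O(\kappa^2)$.
\item[(b)] Suppose $\Delta(\Psi)\leq\log K+\gamma\kappa^2$ with $\gamma\geq1$. Then there are matrices $U=(U_{sk})$ and $V=(V_{kt})$, whose blocks are contractions, with
\begin{align}
\|F-\sqrt\kappa\,UD\|^2+\|G-\sqrt\kappa\,DV\|^2=O(\gamma\kappa^2) ~.
\label{eq:UV}
\end{align}
\item[(c)] Under the hypothesis of (b), put $\epsilon=\sqrt{\gamma/L}$. Every pair $U,V$ with the properties in (b) satisfies
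\begin{align*}
\|N/\kappa-UDV\|=O(\epsilon) ~,\qquad \|U_{sk}D_kV_{kt}\|^2=1-O(\epsilon) ~.
\end{align*}
\end{enumerate}
\end{Lem}

\begin{proof}
Write $\hat\sigma=\sigma/\Tr\sigma$. If a block $M$ has $\|M\|^2=w>0$ and $M^\dagger M$ is supported within the support of $\sigma$, then
\begin{align}
-\Tr M^\dagger M\log\sigma=w\bigl[E(M)+S(M^\dagger M/w\,\|\,\hat\sigma)-\log\Tr\sigma\bigr] ~.
\label{eq:block}
\end{align}
The same holds with $MM^\dagger$ in place of $M^\dagger M$. We build $\Psi$ from $D$ by first adding the label columns and then the label rows.

\emph{Columns.} By (F2), $DD^\dagger+GG^\dagger\leq\bigoplus_k\alpha_k$, where
\begin{align*}
\alpha_k=D_kD_k^\dagger+K\sum_tG_{kt}G_{kt}^\dagger ~,\qquad \Tr\alpha_k=1+Km\kappa ~.
\end{align*}
Put $\mathcal D_G=\sum_{k,t}S(G_{kt}G_{kt}^\dagger/\kappa\,\|\,\hat\alpha_k)$. Then (F4) and Eq.~\eqref{eq:block} give
\begin{align}
\eta(DD^\dagger+GG^\dagger)\geq\sum_kE(D_k)+\kappa\sum_{k,t}E(G_{kt})+\kappa\mathcal D_G-\|G\|^2-O(\kappa^2) ~.
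\label{eq:cols}
\end{align}

\emph{Rows.} Put $\Omega=\Psi^\dagger\Psi$ and $Q=(F,N)^\dagger(F,N)$. By (F3),
\begin{align*}
\Omega\leq\bigl[(1+\kappa)D^\dagger D+2F^\dagger F\bigr]\oplus\bigl[(1+\kappa^{-1})G^\dagger G+2N^\dagger N\bigr] ~.
\end{align*}
Apply (F2) to every term except $D^\dagger D$, which is already block diagonal. This gives $\Omega\leq\Sigma=\bigoplus_y\sigma_y$, where
\begin{align*}
\sigma_k\geq D_k^\dagger D_k ~,\qquad \Tr\sigma_k=1+O(\kappa) ~,\qquad \Tr\sigma_t=O(1) ~.
\end{align*}
The operators $\Omega-Q$ and $DD^\dagger+GG^\dagger$ have the same nonzero eigenvalues. So (F4) gives
\begin{align}
\eta(\Omega)-\eta(DD^\dagger+GG^\dagger)\geq-\Tr Q\log\Sigma-\Tr Q ~.
\label{eq:rows}
\end{align}
Expand the right side block by block with Eq.~\eqref{eq:block}, and add Eq.~\eqref{eq:cols}. Then use
\begin{align*}
\Lambda E(\Psi)=\eta(\Omega)+\Lambda\log\Lambda ~,\qquad
\|G\|^2+\Tr Q=\Lambda-K\leq\Lambda\log(\Lambda/K) ~.
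\end{align*}
Drop the nonnegative relative entropies of the corner blocks. With $\mathcal D_F=\sum_{s,k}S(F_{sk}^\dagger F_{sk}/\kappa\,\|\,\hat\sigma_k)$, the result is
\begin{align}
\Lambda\bigl(\Delta(\Psi)-\log K\bigr)\geq\kappa(\mathcal D_F+\mathcal D_G)-O(\kappa^2) ~.
\label{eq:master}
\end{align}
This proves (a).

\emph{Contractions.} Under the hypothesis of (b), Eq.~\eqref{eq:master} gives $\mathcal D_F+\mathcal D_G=O(\gamma\kappa)$. Also $\|\hat\sigma_k-D_k^\dagger D_k\|_1=O(\kappa)$. Writing $|M|=\sqrt{M^\dagger M}$, we get from (F1)
\begin{align*}
\bigl\|\,|F_{sk}|-\sqrt\kappa\,|D_k|\,\bigr\|^2=O(\gamma\kappa^2) ~.
\end{align*}
Take polar decompositions $F_{sk}=W_{sk}|F_{sk}|$ and $D_k=W_k|D_k|$, and set $U_{sk}=W_{sk}W_k^\dagger$. Then $U_{sk}D_k=W_{sk}|D_k|$, which gives the estimate for $F$. The adjoint argument, with $\alpha_k$ in place of $\sigma_k$, gives $V$. This proves (b).

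\emph{The corner.} Let $U,V$ be as in (c), and set
\begin{align*}
J=\begin{pmatrix}-\sqrt\kappa\,V\\ 1\end{pmatrix} ~,\qquad \Pi=J(J^\dagger J)^{-1}J^\dagger ~.
\end{align*}
Here $\Pi$ is a projector, and $1\leq J^\dagger J\leq1+Km\kappa\leq2$. We have
\begin{align*}
\|\Psi J\|^2=\|G-\sqrt\kappa\,DV\|^2+\|N-\sqrt\kappa\,FV\|^2=O(\gamma\kappa^2) ~,
\end{align*}
since both $N$ and $\sqrt\kappa FV$ have norm $O(\kappa)$. Consequently, the key columns of $\Psi\Pi$ have squared norm $O(\gamma\kappa^3)$, and its label columns have squared norm $O(\gamma\kappa^2)$.

Let $\Omega_1=\Pi\Omega\Pi$ and $\Omega_0=(1-\Pi)\Omega(1-\Pi)$. Define
\begin{align*}
\Omega'=(1+\kappa)\Omega_0+(1+\kappa^{-1})\Omega_1 ~,\qquad
\Omega''=(1+\kappa)\Omega_0+\kappa^{-1}(1+\kappa^{-1})\Omega_1 ~.
\end{align*}
By (F3), $Q\leq\Omega\leq\Omega'$. Both new operators commute with $\Pi$, so
\begin{align}
-\Tr Q\log\Omega'=-\Tr Q\log\Omega''+L\Tr Q\Pi ~.
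\label{eq:boost}
\end{align}
Again by (F3), $\Omega_0\leq(1+\kappa)\Omega+(1+\kappa^{-1})\Omega_1$. Hence $\Omega''\leq(1+\kappa)^2\Sigma+O(\kappa^{-2})\Omega_1$. Apply (F2) to $\Omega_1$ and use the column norms of $\Psi\Pi$. We obtain $\Omega''\leq\Sigma'=\bigoplus_y\sigma'_y$ with
\begin{align*}
\Tr\sigma'_k=1+O(\gamma\kappa) ~,\qquad \Tr\sigma'_t=O(\gamma) ~.
\end{align*}

By (F4), Eq.~\eqref{eq:rows} also holds with $\Omega'$ in place of $\Sigma$. By Eq.~\eqref{eq:boost} and operator monotonicity, its right side is then at least
\begin{align*}
-\Tr Q\log\Sigma'-\Tr Q+L\Tr Q\Pi ~.
\end{align*}
Repeating the derivation of Eq.~\eqref{eq:master} now gives
\begin{align*}
\Lambda\gamma\kappa^2\geq L\Tr Q\Pi-O(\gamma\kappa^2) ~.
\end{align*}
Since $\Tr Q\Pi\geq\frac12\|N-\sqrt\kappa FV\|^2$, we conclude that $\|N-\sqrt\kappa FV\|=O(\kappa\epsilon)$. Together with Eq.~\eqref{eq:UV} and $\kappa\leq1/L$, this proves the first claim of (c).

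For the second claim, Eq.~\eqref{eq:UV} shows that $\|U_{sk}D_k\|^2$ and $\|D_kV_{kt}\|^2$ are $1-O(\sqrt{\gamma\kappa})$. For contractions,
\begin{align*}
1-\|U_{sk}D_kV_{kt}\|^2\leq(1-\|U_{sk}D_k\|^2)+(1-\|D_kV_{kt}\|^2) ~,
\end{align*}
which completes the proof.
\end{proof}

When $K=2$, expanding $\|\sum_kU_{sk}D_kV_{kt}\|^2$ in (c) gives a formula that we use twice:
\begin{align}
2T(s,t)-1=\operatorname{Re}\langle U_{s0}D_0V_{0t},\,U_{s1}D_1V_{1t}\rangle+O(\epsilon) ~.
\label{eq:corr}
\end{align}

\begin{The}[Bell correlations determine the cost]
\label{thm:bell}
Let $0<\kappa\leq1/(Km)$.
\begin{enumerate}
\item[(i)] There are constants $c,c'>0$, depending only on $K$ and $m$, such that every $T$ satisfies
\begin{align*}
\Cnet(\PP_{T,\kappa})\geq\log K+\kappa^2\bigl(c\,d(T)^2L-c'\bigr) ~.
\end{align*}
\item[(ii)] If a tracial agreement matrix $T'$ satisfies $0\leq T'-T\leq\kappa$ entrywise, then
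\begin{align*}
\Cnet(\PP_{T,\kappa})\leq\log K+2Km^2\kappa^2 ~.
\end{align*}
\end{enumerate}
\end{The}

\begin{proof}
Let $\omega=e^{2\pi i/K}$.

(i) Given $\Psi$, put $\gamma=\max\{1,(\Delta(\Psi)-\log K)/\kappa^2\}$ and take $U,V$ from Lemma \ref{lem:rigid}. We build a Bell experiment on the state $D/\sqrt K$. On question $s$, Alice multiplies it on the left by the block row $K^{-1/2}(\omega^{ak}U_{sk})_k$ and answers $a$. On question $t$, Bob multiplies it on the right by the block column $K^{-1/2}(\omega^{-bk}V_{kt})_k$ and answers $b$.

Their effects sum to $\bigoplus_kU_{sk}^\dagger U_{sk}\leq1$ and $\bigoplus_kV_{kt}V_{kt}^\dagger\leq1$. By Lemma \ref{lem:rigid}(c), the missing effects have probability $O(\epsilon)$. Assign them to the answer $0$. Then
\begin{align*}
\Pr(a=b|s,t)=K^{-2}\Bigl\|\sum_kU_{sk}D_kV_{kt}\Bigr\|^2+O(\epsilon)=T(s,t)+O(\epsilon) ~.
\end{align*}
So $d(T)^2=O(\gamma/L)$. By Lemma \ref{lem:rigid}(a), $\gamma\leq(\Delta(\Psi)-\log K)/\kappa^2+O(1)$, which proves (i).

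(ii) Let $P_s^a$ act on $\mathbb C^\ell$. Set $D_k=1/\sqrt\ell$, $U_{sk}=\sum_a\omega^{ak}P_s^a$, and $V_{kt}=\sum_b\omega^{-bk}P_t^b$. The matrix
\begin{align}
\Psi_0=\begin{pmatrix}1\\ \sqrt\kappa\,U\end{pmatrix}D\begin{pmatrix}1&\sqrt\kappa\,V\end{pmatrix}
\label{eq:honest}
\end{align}
has rank $K\ell$. Its corner blocks are $\kappa K\ell^{-1/2}\sum_aP_s^aP_t^a$, so it represents $\PP_{T',\kappa}$. Shrink these blocks to obtain a representation $\Psi$ of $\PP_{T,\kappa}$. Then $\|\Psi-\Psi_0\|^2\leq K^2m^2\kappa^3$.

By the Eckart--Young theorem, the Schmidt weight of $\Psi$ outside its $K\ell$ largest coefficients is some $\mu\leq Km^2\kappa^3$. This weight is spread over at most $m\ell$ coefficients. Therefore
\begin{align*}
E(\Psi)\leq\log(K\ell)+\mu\log(em/\mu)\leq\log(K\ell)+Km^2\kappa^3(1+3L) ~.
\end{align*}
Each nonzero block outside the corner is proportional to a unitary and has entanglement $\log\ell$. Each corner block of $\Psi_0$ has operator norm at most $\kappa K/\sqrt\ell$, so $E(N_{st})\geq\log(\ell\,T'(s,t))$ whenever $N_{st}\neq0$. Since $T\log(1/T')\leq1/e$ entrywise,
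\begin{align*}
\Delta(\Psi)\leq\log K+Km^2\kappa^2\bigl[\kappa(1+3L)+1/e\bigr] ~.
\end{align*}
The bracket is at most $3e^{-2/3}+1/e<2$.
\end{proof}

\subsection{Computability: No bound on the dimension}

The upper bound in Theorem \ref{thm:bell} does not depend on $\ell$. So $\Cnet$ is sensitive to Bell experiments of every dimension. We combine this with two known theorems.

First, the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{Ji20}, in its synchronous form, computes from each Turing machine a synchronous nonlocal game. If the machine halts, the game has a perfect finite-dimensional quantum strategy. Otherwise its quantum value is bounded away from one.

Second, Harris \cite[Theorems 4.5 and 4.6]{Har23}, building on Ji \cite{Ji13}, computes from each synchronous game a graph whose three-coloring game is equivalent to it. In that game the players answer vertices with one of three colors. They must agree on equal vertices and disagree on adjacent ones. The equivalence preserves the existence of perfect finite-dimensional strategies, which can be taken to be tracial. It also preserves the existence of perfect limits of finite-dimensional strategies.

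For the resulting graph, with vertex set $\Lab$, let $\mathcal W$ be the compact set of $T\in[0,1]^{\Lab\times\Lab}$ that equal $1$ on the diagonal and $0$ on edges. Take $K=3$. The two theorems give the following alternative.
\begin{itemize}
\item If the machine halts, $\mathcal W$ contains a tracial agreement matrix.
\item If it does not, $\mathcal W$ is disjoint from the closure of the agreement matrices, so $\min_{T\in\mathcal W}d(T)>0$.
\end{itemize}

\begin{The}[Uncomputability]
\label{thm:unc}
Let $\PP$ range over rational distributions on finite alphabets of all sizes, and fix any $\delta>0$.
\begin{enumerate}
\item[(i)] No algorithm produces, from $\PP$, a sequence of lower bounds converging to $\Cnet(\PP)$.
\item[(ii)] No algorithm approximates $\Cnet(\PP)$ within $\delta$.
\item[(iii)] No computable function of $\PP$ bounds the dimension needed for a representation with $\Delta(\Psi)\leq\Cnet(\PP)+\delta$.
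\end{enumerate}
\end{The}

\begin{proof}
Given a machine, form $\mathcal W$. For an integer $j\geq3m$, let $\mathcal W_j$ be the finite set of its members whose entries are multiples of $1/j$. Consider the statement
\begin{align}
\Cnet(\PP_{T,1/j})>\log3+6m^2/j^2\quad\text{for all }T\in\mathcal W_j ~.
\label{eq:test}
\end{align}
If the machine halts, round the entries of a tracial member of $\mathcal W$ down to multiples of $1/j$. The result lies in $\mathcal W_j$, so by Theorem \ref{thm:bell}(ii) the statement fails for every $j$. If the machine does not halt, Theorem \ref{thm:bell}(i) shows that it holds for all large $j$.

An algorithm as in (i) would eventually certify Eq.~\eqref{eq:test} whenever it is true. Running it for all $j$ in parallel would recognize exactly the machines that never halt, which is impossible.

An algorithm as in (ii), applied to $\PP^{\otimes n}$, would approximate $\Cnet(\PP)$ within $\delta/n$, by additivity. This contradicts (i). Finally, representations with given block sizes form a product of spheres, on which $\Delta$ can be minimized to any accuracy by a finite search. A dimension bound as in (iii) would therefore contradict (ii), applied with error $2\delta$.
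\end{proof}

\subsection{Asymptotics: The bound is not always achievable}

In Wyner's theorem, random coding removes the part of $H(W)$ that the outputs do not use. We now show that unused entanglement cannot always be removed, whatever code is used.

Take $K=2$ and $r=2^{10}$. Let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$, and set
\begin{align}
\Lab=\{\pm e_i\}\cup\{\pm(3e_i+4e_{i'})/5:i\neq i'\} ~,\qquad T(s,t)=\frac{1+s\cdot t}2 ~.
\label{eq:cliff}
\end{align}
This $T$ is tracial by Tsirelson's construction \cite{Tsi87}: on question $s$, measure $\sum_is_ig_i$, where the $g_i$ are anticommuting Hermitian unitaries.

These correlations force approximate anticommutation, as in Ref.~\cite{Slo11}. We need the consequence that the label $s$ can be partly read from the purification $\sqrt{\rho_s}$ of Bob's state. We regard Hilbert--Schmidt operators as vectors in two copies $BB'$ of his space.

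\begin{Lem}
\label{lem:read}
For $\Lab$ as in Eq.~\eqref{eq:cliff}, let $\rho_s$ be states with uniform average $\bar\rho$, and let $\Gamma_t$ be Hermitian contractions. Suppose that, for all $s,t\in\Lab$,
\begin{align*}
|\Tr\rho_s\Gamma_t-s\cdot t|\leq\delta ~,\qquad
\bigl\|\tfrac12(\rho_s+\rho_{-s})-\bar\rho\bigr\|_1\leq\delta ~.
\end{align*}
Write $\Gamma_a=\Gamma_{e_a}$ and $\mathcal C_a(\xi)=\Gamma_a\xi\Gamma_a$. Let $\mathcal K_i=\prod_{a=1}^r\frac12(1\pm\mathcal C_a)$, in a fixed order, with the plus sign only at $a=i$. Then $\sum_i\mathcal K_i^\dagger\mathcal K_i\leq1$, and
\begin{align*}
\|\mathcal K_i(\sqrt{\rho_s})\|^2\to s_i^2/2
\end{align*}
as $\delta\to0$, uniformly in the states, the contractions, and the dimension.
\end{Lem}

\begin{proof}
Each $\mathcal C_a$ is a Hermitian contraction, so the squares of $\frac12(1\pm\mathcal C_a)$ sum to at most $1$. Iterating gives the first claim.

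Write $\approx$ for an error that vanishes uniformly with $\delta$, in Hilbert--Schmidt norm unless stated otherwise. Let $\xi_s=\sqrt{\rho_s}$ and $\xi=\sqrt{\bar\rho}$. Since $(1\mp\Gamma_s)^2\leq2(1\mp\Gamma_s)$, the first hypothesis gives
\begin{align*}
\Gamma_s\xi_{\pm s}\approx\pm\xi_{\pm s}\approx\xi_{\pm s}\Gamma_s ~.
\end{align*}
By H\"older's inequality, $\xi_s\xi_{-s}\approx\xi_s\Gamma_s\xi_{-s}\approx-\xi_s\xi_{-s}$ in trace norm, so this product is negligible. The second hypothesis then gives $\frac12(\xi_s+\xi_{-s})^2\approx\bar\rho$ in trace norm. By (F1), $\xi\approx(\xi_s+\xi_{-s})/\sqrt2$. It follows that
\begin{align*}
\Gamma_s\xi\approx\xi\Gamma_s ~,\qquad
\Gamma_s^2\xi\approx\xi\approx\Gamma_s\xi\Gamma_s ~,\qquad
\xi_s\approx(\xi+\Gamma_s\xi)/\sqrt2 ~.
\end{align*}
Also $\Gamma_s\bar\rho\approx\frac12(\rho_s-\rho_{-s})$ in trace norm, so $\langle\Gamma_t\xi,\Gamma_s\xi\rangle\approx s\cdot t$. These inner products imply $\Gamma_s\xi\approx\sum_is_i\Gamma_i\xi$.

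Apply this relation and its adjoint with $s=(3e_i+4e_a)/5$. We get
\begin{align*}
\xi\approx\Gamma_s\xi\Gamma_s\approx\xi+\tfrac{12}{25}(\Gamma_i\xi\Gamma_a+\Gamma_a\xi\Gamma_i) ~.
\end{align*}
Thus $\Gamma_i\xi\Gamma_a\approx-\Gamma_a\xi\Gamma_i$ for $i\neq a$, and so $\mathcal C_a(\Gamma_i\xi)\approx-\Gamma_a^2\xi\Gamma_i\approx-\Gamma_i\xi$. On the other hand, $\mathcal C_a$ approximately fixes both $\xi$ and $\Gamma_a\xi$. Therefore $\mathcal K_i(\xi_s)\approx s_i\Gamma_i\xi/\sqrt2$, whose squared norm tends to $s_i^2/2$.
\end{proof}

\begin{The}[Nonachievability]
\label{thm:gap}
For $T$ as in Eq.~\eqref{eq:cliff}, there is $c>0$ such that, for all sufficiently small $\kappa$,
\begin{align*}
\Cnet(\PP_{T,\kappa})\leq\log2+4m^2\kappa^2<\log2+c\kappa^2L\leq R(\PP_{T,\kappa}) ~.
\end{align*}
\end{The}

The proof shows that a cheaper code would store too much information about its labels in too little space. The final count is a random-access argument in the style of Nayak \cite{Nay99}. Related dimension bounds for tests with inputs appear in Refs.~\cite{Cha17,Arn17}.

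\begin{proof}
The upper bound is Theorem \ref{thm:bell}(ii). Suppose the lower bound fails for every $c$. Then $R\leq\log2+o(\kappa^2L)$ along a sequence $\kappa\to0$. All $o(\cdot)$ terms below refer to this sequence and are uniform in the block length.

\emph{Step 1: Make the letters individually cheap.} By Eq.~\eqref{eq:rate}, some representation of $2n_0$ letters has entanglement at most $2n_0(\log2+\gamma\kappa^2)$, where $1\leq\gamma=o(L)$. Measure its letters in random order, and let $E_i$ be the expected entanglement after $i$ letters. By Lemma \ref{lem:rigid}(a), every drop $E_i-E_{i+1}$ is at least $\log2-O(\kappa^2)$. Since $E_{2n_0}\geq0$, for $i<n_0$ we have
\begin{align*}
\frac{E_i}{2n_0-i}\leq\log2+O(\gamma\kappa^2) ~,\qquad
\frac1{n_0}\sum_{i<n_0}(E_i-E_{i+1})\leq\log2+O(\gamma\kappa^2) ~.
\end{align*}

Stop at a uniformly random $i<n_0$. This leaves a random representation $\Psi$ of $n=2n_0-i$ letters. Let $\Delta_j$ be its average drop in entanglement when letter $j$ alone is measured. The displayed estimates bound the expectations of $E(\Psi)/n$ and $\frac1n\sum_j\Delta_j$. Both variables are always at least $\log2-O(\kappa^2)$. Choosing an outcome where their sum is at most its mean, we get
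\begin{align*}
\frac{E(\Psi)}n\leq\log2+O(\gamma\kappa^2) ~,\qquad
\frac1n\sum_j\gamma_j=O(\gamma) ~,
\end{align*}
where $\gamma_j=\max\{1,(\Delta_j-\log2)/\kappa^2\}$. In particular, $\epsilon_j=\sqrt{\gamma_j/L}$ has average $o(1)$.

\emph{Step 2: Find Bob's observables.} From now on only Alice measures, and all entropies refer to her outcomes and Bob's system $B$. Fix $j$. Partition $\Psi$ according to letter $j$, and take $U,V$ from Lemma \ref{lem:rigid}. On Bob's two key sectors define
\begin{align*}
\Gamma_t=\begin{pmatrix}0&V_{0t}V_{1t}^\dagger\\ V_{1t}V_{0t}^\dagger&0\end{pmatrix} ~,
\end{align*}
and let it vanish on his label sectors. This is a Hermitian contraction. By Eqs.~\eqref{eq:UV} and \eqref{eq:corr}, its expectation given $X_j=s$ is
\begin{align}
\frac{\operatorname{Re}\langle F_{s0}V_{0t},F_{s1}V_{1t}\rangle}{\kappa(1+m\kappa)}=s\cdot t+O(\epsilon_j) ~.
\label{eq:obs}
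\end{align}

Bob can also identify Alice's key accurately. Put $W=(1,\sqrt\kappa V)$ and $\widetilde W=(WW^\dagger)^{-1/2}W$. These differ by $O(\kappa)$ in operator norm, so Eq.~\eqref{eq:UV} gives
\begin{align*}
\|(D,G)-D\widetilde W\|^2=O(\gamma_j\kappa^2) ~.
\end{align*}
The two block rows of $D\widetilde W$ have orthogonal row spaces. Measuring these subspaces identifies $X_j$, given that it is a key, with error probability $O(\gamma_j\kappa^2)$.

\emph{Step 3: Bound the space left for labels.} Let $\bar X_j$ be $X_j$ with every label replaced by a single symbol $*$. This symbol has probability $p=m\kappa/(1+m\kappa)$. Given $\bar X^n$, the labels are independent and uniform. By independence, Fano's inequality, and concavity of $h$,
\begin{align*}
I(\bar X^n:B)\geq\sum_jI(\bar X_j:B)\geq n(1-p)\bigl[\log2-h(O(\gamma\kappa^2))\bigr] ~.
\end{align*}
Here $h(O(\gamma\kappa^2))=O(\kappa^2L^2)=o(p)$. Subtracting from $S(B)=E(\Psi)$ gives
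\begin{align}
S(B|\bar X^n)\leq np\bigl(\log2+o(1)\bigr) ~.
\label{eq:room}
\end{align}

\emph{Step 4: Show that $B$ holds only the signs of the labels.} Write each label as an axis $\{s,-s\}$ and a sign. For a set $\mathcal J$ of positions and $j\notin\mathcal J$, put $u=(\bar X_{\neq j},X_{\mathcal J})$. This is independent of $X_j$. Define
\begin{align*}
\beta(j,\mathcal J)=I(\text{axis of }X_j:Bu\,|\,\bar X_j=*) ~.
\end{align*}
Given the axis, Eq.~\eqref{eq:obs} lets Bob find the sign with error probability $O(\epsilon_j)$.

Let $f(i)$ be the average of $I(X_j:B|\bar X^nX_{\mathcal J})/p$ over $|\mathcal J|=i$ and $j\notin\mathcal J$. Let $\bar\beta(i)$ be the corresponding average of $\beta$. Splitting the label into axis and sign, and using Fano's inequality, gives
\begin{align*}
f(i)\geq\bar\beta(i)+\log2-o(1) ~.
\end{align*}
The function $f$ is nondecreasing, because independence gives $I(X_j:B|\bar X^nX_{\mathcal J})=I(X_j:BX_{\mathcal J}|\bar X^n)$. By the chain rule for mutual information and Eq.~\eqref{eq:room},
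\begin{align*}
\sum_{i=0}^{n-1}f(i)=\frac1pI(X^n:B|\bar X^n)\leq n\bigl(\log2+o(1)\bigr) ~.
\end{align*}
The left side is at least $if(0)+(n-i)f(i)$. Hence, for $i\leq n/2$, we have $f(i)\leq\log2+o(1)$ and $\bar\beta(i)=o(1)$.

We can therefore fix a set $\mathcal A$ of $\lceil n/2\rceil$ positions on which $\epsilon_j+\beta(j,\mathcal A\setminus j)$ has average $o(1)$. By Markov's inequality, this quantity is $o(1)$ for all but a fraction $o(1)$ of the $j\in\mathcal A$. Call those positions \emph{good}.

\emph{Step 5: Read the axes from a purification.} For each value $z$ of $(\bar X^n,X_{\mathcal A})$, let $\rho_z$ be Bob's conditional state. Prepare $BB'$ in the pure state $\sqrt{\rho_z}$. Its marginals are $\rho_z$ and its transpose. Independence of the labels and subadditivity give
\begin{align}
p\sum_{j\in\mathcal A}I(X_j:BB'|\bar X_j=*)\leq I(X_{\mathcal A}:BB'|\bar X^n)\leq2S(B|\bar X^n) ~.
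\label{eq:rac}
\end{align}
By Eq.~\eqref{eq:room}, the summands on the left have average at most $4\log2+o(1)$.

Now fix a good $j$, with $u=(\bar X_{\neq j},X_{\mathcal A\setminus j})$. Let $\rho_{u,s}$ be Bob's state given $u$ and $X_j=s$. Apply Lemma \ref{lem:read} to $\rho_s=\bigoplus_u\PP(u)\rho_{u,s}$, with $\Gamma_t$ acting identically on every summand. Its hypotheses hold with $\delta=o(1)$, by Eq.~\eqref{eq:obs} and Pinsker's inequality. Since $\Gamma_t$ does not depend on $u$,
\begin{align*}
\|\mathcal K_i(\sqrt{\rho_s})\|^2=\sum_u\PP(u)\|\mathcal K_i(\sqrt{\rho_{u,s}})\|^2 ~.
\end{align*}
So a measurement on $BB'$ alone returns $i$ with probability $s_i^2/2+o(1)$, and otherwise returns a failure symbol.

In the limit, failure has probability $1/2$ for every label. Given success, $i$ is uniform on $r$ values by symmetry, while each label allows at most two values. Therefore every good position has
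\begin{align*}
I(X_j:BB'|\bar X_j=*)\geq\tfrac12\log(r/2)-o(1)=\tfrac92\log2-o(1) ~.
\end{align*}
This contradicts the average bound obtained from Eq.~\eqref{eq:rac}.
\end{proof}

For rational $\kappa$ these distributions are rational. Both $R$ and $\Cnet$ scale linearly under tensor powers, so their difference can be made arbitrarily large.

\subsection{Processes: Sequential generation costs more}

A \emph{sequential generator} for $n$ copies of a process has a quantum memory. At each time step an instrument acts on that memory and emits one symbol for each copy. Only the memory is retained between steps. Let $R_{\mathrm{seq}}$ be the least asymptotic value of $\frac1n\log(\text{memory dimension})$ for which the output on every fixed window approaches $n$ independent copies of the process in $\ell^1$. Let $R_{\mathrm{ch}}$ be the rate of the channel from the entire past to the entire future.

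Take $K=2$ and two labels $s\in\{0,1\}$, kept distinct from the keys. For a bit $z$, let
\begin{align*}
T_z(s,t)=\frac12\Bigl(1+\frac{(-1)^{z(s+t)}}{\sqrt2}\Bigr) ~.
\end{align*}
Let $\PP(x,z,y)$ be proportional to the weight $w(x,y)$ defined by $T_z$. Our process emits independent blocks $XZY$ with this distribution. Each symbol is tagged with its position in the block, and the phase is uniformly random. The process is stationary and has a finite-state classical generator.

\begin{The}[Channel rates need not be tight for processes]
\label{thm:proc}
There is $c>0$ such that, for all sufficiently small $\kappa$, this process satisfies
\begin{align*}
R_{\mathrm{ch}}\leq\log3+\tfrac23\log2 ~,\qquad
R_{\mathrm{seq}}\geq\log3+\tfrac23\log2+c\kappa^2L ~.
\end{align*}
\end{The}

\begin{proof}
\emph{The channel.} In Eq.~\eqref{eq:honest}, take the scalars
\begin{align*}
D_k=U_{s0}=V_{0t}=1 ~,\qquad U_{s1}=i^s ~,\qquad V_{1t}=(-1)^{zt}\frac{1-(-1)^zi}{\sqrt2} ~.
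\end{align*}
Then $|1+U_{s1}V_{1t}|^2=4T_z(s,t)$. Only $V$ depends on $z$. Placing the two matrices side by side therefore gives a rank-two representation across the cut $X|ZY$. By symmetry there is also one across $XZ|Y$. A model of the past-to-future channel stores the phase and, in two phases out of three, one qubit. Schumacher compression gives the bound on $R_{\mathrm{ch}}$.

\emph{One block.} Let a pure state on $AMB$ yield $X$, $Z$, and $Y$ under local projective measurements. Let $\Delta_1$ and $\Delta_2$ be the average drops in entanglement across $A|MB$ and $AM|B$. We claim that, for some $c_1>0$ and all small $\kappa$,
\begin{align}
\Delta_1+\Delta_2\geq2\log2+c_1\kappa^2L ~.
\label{eq:two}
\end{align}
Suppose $\Delta_1+\Delta_2\leq2\log2+\gamma\kappa^2$ with $\gamma\geq1$, and put $\epsilon=\sqrt{\gamma/L}$. Let $\psi_z$ be the state given $Z=z$, scaled as in Eq.~\eqref{eq:blocks}. Measuring $Z$ first gives
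\begin{align*}
\Delta_1&=I(Z:A)+\sum_z\PP(z)\Delta(\psi_z;A|MB) ~,\\
\Delta_2&=I(Z:B)+\sum_z\PP(z)\Delta(\psi_z;AM|B) ~.
\end{align*}
Both $\PP(z)$ are close to $1/2$. By Lemma \ref{lem:rigid}(a), the two mutual informations are $O(\gamma\kappa^2)$, and the four conditional drops are at most $\log2+O(\gamma\kappa^2)$. The norms of $\psi_0$ and $\psi_1$ differ by $O(\kappa^2)$. Thus (F1), applied to the reduced states, shows that
\begin{align}
\|H\psi_0\|=\|H\psi_1\|+O(\sqrt\gamma\,\kappa)
\label{eq:transfer}
\end{align}
for every operator $H$ of bounded operator norm that acts on $A$ alone or on $B$ alone.

Apply Lemma \ref{lem:rigid}(b) to $\psi_0$ across $A|MB$. This gives $U$ acting on $A$ alone. For $H=(-\sqrt\kappa U,1)$,
\begin{align*}
\|H\psi_z\|^2=\|F^z-\sqrt\kappa\,UD^z\|^2+O(\kappa^2) ~.
\end{align*}
By Eq.~\eqref{eq:transfer}, the same $U$ satisfies its half of Eq.~\eqref{eq:UV} for both values of $z$. Likewise, the cut $AM|B$ gives a $V$ that acts on $B$ alone and works for both values. These estimates are vector norms and do not depend on the cut. So Eq.~\eqref{eq:corr} applies to each $\psi_z$ across $A|MB$, with $V$ extended by the identity on $M$.

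Put $\mathsf A_s=U_{s1}^\dagger U_{s0}$ and $\mathsf B_t=V_{1t}V_{0t}^\dagger$. Equation \eqref{eq:corr} becomes
\begin{align*}
(-1)^{z(s+t)}/\sqrt2=\operatorname{Re}\langle\mathsf A_sD_0^z,D_1^z\mathsf B_t\rangle+O(\epsilon) ~.
\end{align*}
Multiply by $(-1)^{z(s+t)}$ and sum over $s,t$:
\begin{align*}
2\sqrt2\leq\|(\mathsf A_0+(-1)^z\mathsf A_1)D_0^z\|\;\|D_1^z(\mathsf B_0+(-1)^z\mathsf B_1)\|+O(\epsilon) ~.
\end{align*}
Up to a vector of norm $O(\sqrt\kappa)$, $D_0^z$ is a projection of $\psi_z$ on $A$, and $D_1^z$ is a projection of $\psi_z$ on $B$. By Eq.~\eqref{eq:transfer}, we may replace $D^z$ by $D^0$ in both norms, at a cost $O(\epsilon)$. The parallelogram law then bounds the sum over $z$ of the squares of either factor by $4$. Summing over $z$ and using Cauchy--Schwarz gives $4\sqrt2\leq4+O(\epsilon)$. So $\gamma/L$ is bounded below, which proves Eq.~\eqref{eq:two}.

\emph{Many copies.} Purify a sequential generator over the times $0,\dots,4$. Give times $0,1$ and the purification of the initial memory to $A$. Give time $2$ to $M$, and times $3,4$ and the final memory to $B$. Across both cuts, the Schmidt rank is at most the memory dimension. Rescale the components to make the output exact, as after Eq.~\eqref{eq:rate}. Both entanglements change by $o(n)$.

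The chain rule applies to both cuts at once. Hence $2R_{\mathrm{seq}}$ is at least the infimum of $\Delta_1+\Delta_2$ over states generating one copy of the five-symbol window. For such a state, first measure the phase. All parties obtain the same value, so this uses $\log3$ across each cut. Next measure the block that contains time $2$.

If that block occupies times $1,2,3$, Eq.~\eqref{eq:two} applies. In each of the other two phases it crosses one cut. There it uses at least $\log2-O(\kappa^2)$, by measuring $Z$ first and applying Lemma \ref{lem:rigid}(a). All remaining drops are nonnegative, since local measurements do not increase average entanglement. Altogether,
\begin{align*}
2R_{\mathrm{seq}}\geq2\log3+\tfrac13\bigl(4\log2+c_1\kappa^2L-O(\kappa^2)\bigr) ~,
\end{align*}
which proves the theorem.
\end{proof}

\section{Concluding remarks}

For the net common entanglement, only the first part of Wyner's solution survives. The chain rule gives an additive lower bound on the cost of modeling a classical channel. Beyond that:
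\begin{enumerate}
\item The bound is uncomputable, because one sample can probe an arbitrarily large entangled system while using almost none of its entanglement.
\item The bound is not always achievable, because many samples cannot always share that system at negligible cost.
\item The best rate for the past-to-future channel need not be attainable by a sequential generator, because neighboring cuts can require incompatible models.
\end{enumerate}

These results have limits. The gaps in Theorems \ref{thm:gap} and \ref{thm:proc} are small relative to the rates, and we have not tried to optimize the alphabets. We do not know whether the corresponding ratios can be large. Theorem \ref{thm:unc} lets the alphabets grow, and it concerns $\Cnet$, not $R$. We have not found a single-letter formula for $R$, or decided whether $R$ is computable. Theorem \ref{thm:gap} shows what such a formula would have to account for: some of the entanglement that a model needs but does not use up.

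\end{document}
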